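# ALMOST SURE INCOMPLETE LEARNING UNDER OPTIMAL DUAL CONTROL IN TWO CLASSES OF GAUSSIAN REGRESSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

Inputs $\mathbf x_k$ are chosen sequentially to maximize a worth $\eta(\theta,\mathbf x)$, while $\theta$ is learned from a linear regression with normal errors and a normal prior. In some problems, optimal discounted strategies are known to miss the best input with positive probability. We show that in two classical classes of problems this probability is one, for every discount factor smaller than one. The first class has a first-order response in any number of unconstrained inputs, with a known quadratic cost. The second has a scalar input in an interval, a straight-line or quadratic response, and a smooth worth that is polynomial in the response. There the conclusion holds on the event that the maximizer is unique, interior and nondegenerate, and that the worth has a nonzero derivative in the response at that point. This covers the scalar self-tuning optimizer, pricing with linear demand and regulation with an input cost. The same conclusions hold for Bayes strategies with a fixed receding horizon, for certainty equivalence, and for the constant-penalty rule whose difficulties Pronzato (2000) observed numerically.

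*AMS subject classifications.* Primary 62L05, 93E35; secondary 62F12, 93C40.

*Key words and phrases.* Adaptive control, dual control, incomplete learning, self-tuning optimizer, sequential design.

**1. Introduction.** An experimenter selects inputs $\mathbf x_1,\mathbf x_2,\dots$ in $\mathscr X\subset\mathbb R^q$, earns $\eta(\theta,\mathbf x_k)$ at step $k$, and observes

$$y_k=\mathbf f^\top(\mathbf x_k)\theta+\varepsilon_k,\tag{1.1}$$

where $\theta\in\mathbb R^p$ is unknown. The strategy is called self-optimizing when

$$\frac1N\sum_{k=1}^N\eta(\theta,\mathbf x_k)\to\max_{\mathbf x\in\mathscr X}\eta(\theta,\mathbf x).\tag{1.2}$$

Let $\hat\theta^k$ be the least-squares (LS) estimate, $\mathbf M_k$ the design matrix and $\mathscr F_k$ the history at step $k$. Pronzato (2000) studied the rule

$$\mathbf x_{k+1}=\arg\max_{\mathbf x\in\mathscr X}\ \eta(\hat\theta^k,\mathbf x)+\alpha_k\,\mathbf f^\top(\mathbf x)\mathbf M_k^{-1}\mathbf f(\mathbf x).\tag{1.3}$$

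He proved (1.2) for regularly growing weights with $(\log k)^{1+\delta}\ll\alpha_k\ll k$. For the constant weight of Åström and Wittenmark (1989), he presented a simulation in which the inputs stall at a wrong value.

Such rules are substitutes for the dual control of Fel'dbaum (1960), which accounts exactly for the future value of information. A dual controller takes for $\mathbf x_{k+1}$ the first input of an adaptive plan that maximizes

$$E\Big\{\sum_{j\ge0}\gamma_j\,\eta(\theta,\mathbf x_{k+1+j})\,\Big|\,\mathscr F_k\Big\}.\tag{1.4}$$

The weights $\gamma_j=\beta^j$, $\beta<1$, give the optimal discounted strategy. The weights $\gamma_j=1$ for $j<T$, and $0$ otherwise, give a receding horizon. Two questions arise. Is the stalling an accident of some sample paths? And would it disappear if one could compute the exact dual controller?

Earlier work shows that failure is possible. For optimal discounted strategies it has positive probability with finitely many actions [Rothschild (1974), Brezzi and Lai (2000)]. The same is true in some problems with finitely many parameter values and an uninformative action [McLennan (1984), Loertscher and McLennan (2012)]. For regression with continuous inputs and parameters, Easley and Kiefer (1988) and Kiefer and Nyarko (1989) describe the possible limiting beliefs, and Wieland (2000) studies numerically how often a bias persists.

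For certainty equivalence, $\alpha_k=0$, Bozin and Zarrop (1991) list the possible limits. Lai and Robbins (1982) and den Boer and Zwart (2014) obtain failure with positive probability by trapping the input at an end of its range. See also Keskin and Zeevi (2018) and Slivkins, Xu and Zuo (2025). These results leave open whether complete learning has positive probability in the regression problem.

We prove that it has probability zero in the two classes of problems defined by A3 and A4 below, for regular parameter values in the second class. More precisely, almost surely,

$$\sup_k\lambda_{\min}(\mathbf M_k)<\infty,\qquad\lim_k\hat\theta^k\ne\theta,\qquad\limsup_k\eta(\theta,\mathbf x_k)<\max_{\mathbf x}\eta(\theta,\mathbf x).\tag{1.5}$$

Thus (1.2) fails on almost every path, however close $\beta$ is to one. To our knowledge this is new even for certainty equivalence.

Two classical tools are used: the Bayesian treatment of LS [Sternby (1977), Kumar (1990)], and fractional powers as Lyapunov functions for multiplicative noise [Khasminskii (2012)]. Attraction to an uninformative action is also the mechanism in several of the papers above. Here that action moves with the data, and the attraction has to persist as the posterior variance vanishes. It must also be established for a control law that has no explicit form.

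Section 2 treats several inputs and Section 3 a scalar input. Examples are given in Section 4, open questions in Section 5 and proofs in Section 6. The assumptions are listed below, and some standard consequences are collected in the Appendix.

A1. The $\varepsilon_k$ are i.i.d. $\mathscr N(0,1)$ and independent of $\theta\sim\mathscr N(\hat\theta^0,\mathbf M_0^{-1})$, with $\mathbf M_0$ positive definite.

A2. The inputs follow either (1.3) with $\alpha_k=\alpha\ge0$, the maximum being attained, or (1.4) with $\gamma_0=1$, $\gamma_j\ge0$ and $\sum_{i>j}\gamma_i\le\Gamma\gamma_j$ for all $j$ and some $\Gamma<\infty$.

A3. $\mathscr X=\mathbb R^q$, $\mathbf f^\top(\mathbf x)\theta=\theta_0+\mathbf b^\top\mathbf x$ and $\eta(\theta,\mathbf x)=\theta_0+\mathbf b^\top\mathbf x-\mathbf x^\top\mathbf Q\mathbf x/2$, with $\mathbf Q$ known and positive definite.

A4. $\mathscr X$ is a compact interval, $\mathbf f(x)=(1,x)^\top$ or $(1,x,x^2)^\top$, and $\eta(\theta,x)=\Psi(x,\mathbf f^\top(x)\theta)$, where $\Psi(x,\mu)$ is a polynomial in $\mu$ whose coefficients are smooth in $x$.

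Any known error variance reduces to A1 by rescaling. We put $\mathbf M_k=\mathbf M_0+\sum_{i\le k}\mathbf f(\mathbf x_i)\mathbf f^\top(\mathbf x_i)$ and $\mathbf P_k=\mathbf M_k^{-1}$. The posterior is $\mathscr N(\hat\theta^k,\mathbf P_k)$, with $\hat\theta^k$ the recursive LS estimate.

Both families of weights given after (1.4) satisfy A2, and A2 forces the $\gamma_j$ to decay geometrically. Optimal plans exist by standard dynamic programming; see Bertsekas and Shreve (1978) and, for a related dual control problem, Wang, Li and Hjalmarsson (2026). Ties may be broken in any measurable way.

**2. Several inputs: the curvature is known.** Under A3 a linear change of variables gives $\mathbf Q=\mathbf I$. The best input is then $\mathbf b$, and the loss at $\mathbf x$ is $\|\mathbf x-\mathbf b\|^2/2$.

THEOREM 2.1. *Under* A1–A3, *the three properties* (1.5) *hold almost surely.*

To describe the mechanism, write

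$$\mathbf M_k=\begin{pmatrix}n_k&n_k\bar{\mathbf x}_k^\top\\ n_k\bar{\mathbf x}_k&\mathbf S_k+n_k\bar{\mathbf x}_k\bar{\mathbf x}_k^\top\end{pmatrix},\qquad n_k=n_0+k.$$

Given $\mathscr F_k$, the slope $\mathbf b\sim\mathscr N(\hat{\mathbf b}^k,\mathbf S_k^{-1})$ is independent of the response at $\bar{\mathbf x}_k$. An observation at $\bar{\mathbf x}_k$ therefore says nothing about $\mathbf b$.

Let $\mathbf u_k=\hat{\mathbf b}^k-\bar{\mathbf x}_k$ and $\mathbf t_k=\mathbf x_{k+1}-\bar{\mathbf x}_k$. From (A.1),

$$\mathbf S_{k+1}=\mathbf S_k+\frac{n_k}{n_{k+1}}\mathbf t_k\mathbf t_k^\top,\qquad
\mathbf u_{k+1}=\mathbf u_k-\frac{\mathbf t_k}{n_{k+1}}+\frac{\mathbf S_k^{-1}\mathbf t_k}{\sqrt{1+\tilde v_k}}\,e_{k+1},\tag{2.1}$$

where $\tilde v_k=\mathbf f^\top(\mathbf x_{k+1})\mathbf P_k\mathbf f(\mathbf x_{k+1})$ and the $e_k$ are standard normal innovations.

For certainty equivalence, $\mathbf t_k=\mathbf u_k$, so the noise in (2.1) is multiplicative. When $q=1$ and $S_k$ is large, this noise cannot prevent the decay of $u_k$. Then $\sum u_k^2<\infty$ and $S_k$ stays bounded.

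Two further facts lead to Theorem 2.1. First, when $\mathbf S_k$ is large, the dual controller departs from certainty equivalence by a small *relative* amount along each eigenvector of $\mathbf S_k$. Second, the rotation of the least informed eigenvector never increases the component of $\mathbf u_k$ along it.

**3. A scalar input: general worth and unknown curvature.** Under A4, call $\theta$ *regular* if $\eta(\theta,\cdot)$ has a unique maximizer $x^*$, interior to $\mathscr X$, and

$$\frac{\partial^2\eta}{\partial x^2}(\theta,x^*)<0,\qquad \Psi_\mu\big(x^*,\mathbf f^\top(x^*)\theta\big)\ne0.\tag{3.1}$$

Subscripts on $\Psi$ denote partial derivatives. The second condition says that the slope of the response enters the first-order condition at $x^*$.

THEOREM 3.1. *Under* A1, A2 *and* A4, *the three properties* (1.5) *hold almost surely on the event that $\theta$ is regular.*

Pure regulation at an attainable target, $\Psi=-(\mu-\mu^*)^2$, is excluded by (3.1). There the optimality of an input can be checked from the response at that input alone. In the analogous dynamic problem, LS regulators are known to self-tune [Kumar (1990), Liu (2026)].

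The prior has a positive density, so both theorems also hold for Lebesgue-almost every fixed true value $\bar\theta$ (regular, in Theorem 3.1). They apply as well to ordinary LS started from a fixed nonsingular design. Indeed, take $\hat\theta^0$ and $\mathbf M_0$ from that design, note that the density of $\hat\theta^0$ given $\bar\theta$ is symmetric in the two arguments, and use Fubini's theorem.

**4. Examples.**

(i) *The self-tuning optimizer.* Take $\eta=\theta_0+\theta_1x+\theta_2x^2$ on $[-1,1]$, so that $\Psi=\mu$. The regular values are those with $\theta_2<0$ and $|\theta_1|<2|\theta_2|$. This is the model simulated in Section 4 of Pronzato (2000). For almost every regular $\bar\theta$, every constant $\alpha$ and unprojected LS, the rule (1.3) misses $x^*$ with probability one. So does the optimal discounted controller.

(ii) *Pricing.* Take the demand $\mu=\theta_0+\theta_1x$ and $\Psi=x\mu$, with $\mathscr X\subset(0,\infty)$. Every $\theta$ with $\theta_1<0$ and $-\theta_0/(2\theta_1)$ interior to $\mathscr X$ is regular. For almost every such value, the failure probability of the myopic policy, shown to be positive by den Boer and Zwart (2014), equals one under normal errors. It remains one for a Bayesian seller with any $\beta<1$.

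(iii) *Regulation with an input cost.* Take a straight line and $\Psi=-(\mu-\mu^*)^2-c(x-x^\circ)^2$ with $c>0$, as in Wieland (2000). If the maximizer is interior, then $\theta$ is regular unless $\theta_0+\theta_1x^\circ=\mu^*$, which defines a null set. Hence, whenever the optimum is interior, the optimal policy has a permanent bias almost surely.

**5. Conclusions and further developments.** In the problems above, exact Bayesian planning with a fixed discount factor or horizon shares the long-run defect of a constant penalty. For the criterion (1.2), a growing weight in (1.3) achieves something that optimal planning of this kind does not.

Several questions remain. The theorems do not give the size of the limiting loss as $\beta\to1$. They allow a null set of exceptional parameter values, and they use normality. They do not cover several inputs with unknown curvature, or responses of higher degree. Finally, a penalty proportional to the standard deviation of the prediction [Ginebra and Clayton (1995)] is not smooth at zero variance and falls outside our argument. Güçlü, Bose and Birge (2026) obtain positive results for such a rule on spherical sets.

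**6. Proofs.** The letters $c$ and $C$ denote positive constants that may change from line to line. For a random sequence $X=(X_j)$ we write $\|X\|_\gamma^2=\sum_j\gamma_jEX_j^2$. Randomized plans cannot improve on an optimal plan, as one sees by conditioning on the randomization.

LEMMA 1. *Assume* A1–A3 *with $\mathbf Q=\mathbf I$. There is a constant $\lambda_*$ such that, if $\lambda_{\min}(\mathbf S_k)\ge\lambda_*$, then*

$$|\mathbf c^\top(\mathbf t_k-\mathbf u_k)|\le\tfrac14|\mathbf c^\top\mathbf u_k|\quad\text{for every eigenvector }\mathbf c\text{ of }\mathbf S_k.\tag{6.1}$$

PROOF. For (1.3), $\mathbf t_k=(\mathbf I-2\alpha\mathbf S_k^{-1})^{-1}\mathbf u_k$, and any $\lambda_*\ge10\alpha$ works.

Consider (1.4). Restart the clock at $k$, drop this index and put $\lambda=\lambda_{\min}(\mathbf S)$. Let $\boldsymbol\mu=\mathbf b-\bar{\mathbf x}\sim\mathscr N(\mathbf u,\mathbf S^{-1})$. The input $\bar{\mathbf x}+\mathbf t$ has doubled loss $\|\mathbf t-\boldsymbol\mu\|^2$. Up to a known term it returns $\ell+\boldsymbol\mu^\top\mathbf t+\varepsilon$, where $\ell$ is the response at $\bar{\mathbf x}$.

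Let $\bar{\mathbf x}+\mathbf t_j$, $j\ge0$, be the optimal plan, and let $\hat{\boldsymbol\mu}_j$ be the posterior mean after $j$ observations. Fix a unit eigenvector $\mathbf c$, with eigenvalue $\lambda_c\ge\lambda$. Write $t_j,\mu,\hat\mu_j,u$ for components along $\mathbf c$, and use $\perp$ for the orthogonal parts. The variable $\mu$ is independent of $(\ell,\boldsymbol\mu^\perp)$.

(i) *A crude bound.* At stage $j$ the plan could keep the input $\bar{\mathbf x}+\hat{\boldsymbol\mu}_j$ for ever. The remaining conditional loss would be at most $(1+\Gamma)\gamma_jq/\lambda$. By optimality, $\|\mathbf t_j-\hat{\boldsymbol\mu}_j\|^2\le C/\lambda$ almost surely whenever $\gamma_j>0$.

For such $j$ and a fixed error vector $\boldsymbol\varepsilon\in\mathbb R^j$, let $\phi_j(\boldsymbol\varepsilon)$ be the mean of $\|\mathbf t_j^\perp-\boldsymbol\mu^\perp\|^2$ over the parameters. By (A.5), for almost every $\boldsymbol\varepsilon$,

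$$0\le\phi_j(\boldsymbol\varepsilon)\le C(1+\|\boldsymbol\varepsilon\|^2)/\lambda.\tag{6.2}$$

(ii) *A competing plan.* Draw an independent copy $\tilde\mu$ of $\mu$, and run the optimal plan on artificial data as follows. When it requests $\mathbf t_j$, apply $u\mathbf c+\mathbf t_j^\perp$ instead. Add $\tilde\mu t_j-u^2$ to the result, and report

$$\ell+\tilde\mu t_j+(\boldsymbol\mu^\perp)^\top\mathbf t_j^\perp+\varepsilon_{j+1}+D,\qquad D=(\mu-u)u.$$

The offset $D\sim\mathscr N(0,u^2/\lambda_c)$ is independent of $\ell$, $\tilde\mu$, $\boldsymbol\mu^\perp$ and the errors. The expected loss of this plan at stage $j$ is therefore $1/\lambda_c+E\phi_j(\boldsymbol\varepsilon+D\mathbf 1)$.

For $j\ge1$, the laws of $\boldsymbol\varepsilon$ and $\boldsymbol\varepsilon+D\mathbf 1$ differ only in the coordinate along $\mathbf 1/\sqrt j$. Its variance is $1$ under the first law and $1+\varsigma$ under the second, where $\varsigma=ju^2/\lambda_c$. Write this coordinate as $\sqrt{1+\varsigma}\,Z$. The density of the first law with respect to the second is

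$$\sqrt{1+\varsigma}\,e^{-\varsigma Z^2/2}\ge1-\min(1,\varsigma Z^2).$$

With $Z$ standard normal, (6.2) gives

$$E\phi_j(\boldsymbol\varepsilon+D\mathbf 1)-E\phi_j(\boldsymbol\varepsilon)\le\frac C\lambda E\big\{(j+Z^2+\varsigma Z^2)\min(1,\varsigma Z^2)\big\}\le\frac{Cj\varsigma}\lambda\le\frac{Cj^2u^2}{\lambda^2}.$$

(iii) *Comparison.* The expected loss of the optimal plan at stage $j$ is

$$E(t_j-\hat\mu_j)^2+1/\lambda_c-E(\hat\mu_j-u)^2+E\phi_j(\boldsymbol\varepsilon).$$

Optimality and (ii) give

$$\|t-\hat\mu\|_\gamma^2\le\|\hat\mu-u\|_\gamma^2+Cu^2/\lambda^2.$$

By (A.3) and (A.4), $E(\hat\mu_j-u)^2\le\lambda^{-2}\sum_{i<j}Et_i^2$, so that $\|\hat\mu-u\|_\gamma\le\sqrt\Gamma\,\|t\|_\gamma/\lambda$. Hence

$$\|t-u\|_\gamma\le\frac C\lambda\big(\|t-u\|_\gamma+|u|\big).$$

These norms are finite because the optimal loss is finite. For $\lambda$ large we obtain $|t_0-u|\le\|t-u\|_\gamma\le|u|/4$. □

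PROOF OF THEOREM 2.1. Choose measurably a unit eigenvector $\mathbf c_k$ for $\lambda_{\min}(\mathbf S_k)$, and put $z_k=|\mathbf c_k^\top\mathbf u_k|$. Note that $\mathbf c_{k+1}$ is $\mathscr F_k$-measurable. Consider a step with $k\ge3$ and $\lambda_{\min}(\mathbf S_k)\ge\lambda_*$.

Work in an orthonormal eigenbasis of $\mathbf S_k$ with first vector $\mathbf c_k$ and eigenvalues $\lambda_1\le\dots\le\lambda_q$. Let $t_i,u_i,c_i$ be the coordinates of $\mathbf t_k,\mathbf u_k,\mathbf c_{k+1}$. By (6.1), $t_i=\rho_iu_i$ with $3/4\le\rho_i\le5/4$. We claim that

$$\Big|\mathbf c_{k+1}^\top\Big(\mathbf u_k-\frac{\mathbf t_k}{n_{k+1}}\Big)\Big|\le\Big(1-\frac3{4n_{k+1}}\Big)z_k,\qquad|\mathbf c_{k+1}^\top\mathbf S_k^{-1}\mathbf t_k|\le\frac{5z_k}{4\lambda_1}.\tag{6.3}$$

If $\mathbf c_{k+1}^\top\mathbf t_k=0$, then $\mathbf c_{k+1}$ is an eigenvector of $\mathbf S_k$. By (6.1) it is also orthogonal to $\mathbf u_k$, and both left-hand sides vanish.

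Otherwise, choose its sign so that $\sum_ic_it_i>0$, and let $\lambda'=\lambda_{\min}(\mathbf S_{k+1})$. The eigenvector equation gives

$$(\lambda'-\lambda_i)c_i^2=\frac{n_k}{n_{k+1}}(\mathbf c_{k+1}^\top\mathbf t_k)\,c_it_i.$$

By interlacing, $\lambda'\le\lambda_i$ for $i\ge2$. Thus $c_it_i\le0$ for $i\ge2$, and $\sum_{i\ge2}|c_it_i|\le c_1t_1$. It follows that

$$\Big|\sum_i\kappa_ic_it_i\Big|\le\kappa_1|t_1|\quad\text{whenever }0\le\kappa_i\le2\kappa_1\text{ for all }i.$$

The choices $\kappa_i=1/\rho_i-1/n_{k+1}$ and $\kappa_i=1/\lambda_i$ are both admissible, the first because $n_{k+1}\ge4$. They give (6.3).

For $e$ standard normal, $E|m+\sigma e|^{1/2}$ is nondecreasing in $|m|$. By (A.6) it is at most $|m|^{1/2}$ when $|\sigma/m|$ is small. After enlarging $\lambda_*$, we obtain from (2.1) and (6.3)

$$E\{z_{k+1}^{1/2}\mid\mathscr F_k\}\le\Big(1-\frac3{4n_{k+1}}\Big)^{1/2}z_k^{1/2}.$$

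Once $\lambda_{\min}(\mathbf S_k)$ reaches $\lambda_*$, it stays above it. On that event the supermartingale convergence theorem gives $z_k=O(k^{-3/4})$ almost surely. Moreover,

$$\lambda_{\min}(\mathbf S_{k+1})\le\mathbf c_k^\top\mathbf S_{k+1}\mathbf c_k\le\lambda_{\min}(\mathbf S_k)+2z_k^2.$$

So $\lambda_{\min}(\mathbf S_k)$ is almost surely bounded, whether or not it reaches $\lambda_*$.

The block $\lim\mathbf S_k^{-1}$ of $\mathbf P_\infty$ therefore has a unit eigenvector $\mathbf c$ with positive eigenvalue. Given $\mathscr F_\infty$, the variable $\mathbf c^\top\mathbf b$ has a nondegenerate normal law. This proves the first two parts of (1.5).

Applying (A.2) to $\mathbf P_\infty(0,\mathbf c^\top)^\top$ shows that $\mathbf c^\top\mathbf x_k$ converges. Its limit is $\mathscr F_\infty$-measurable, and so differs from $\mathbf c^\top\mathbf b$ almost surely. Hence $\liminf\|\mathbf x_k-\mathbf b\|>0$. □

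From now on A4 is in force, and $\dot{\mathbf f}$ denotes the derivative of $\mathbf f$. The next lemma is a pathwise form of the usual $\sqrt N$ lower bound on the loss; compare Keskin and Zeevi (2014).

LEMMA 2. *Under* A1 *and* A4, *for any strategy, $\sum_k(x_k-x^*)^4=\infty$ almost surely on the event that $\theta$ is regular.*

PROOF. Let $\bar x_n$ be the mean of $x_1,\dots,x_n$, and define $\mathbf h_n$ by $\mathbf h_n^\top\mathbf f(x)=x-\bar x_n$. Given $\mathscr F_n$, write $\theta=\theta'+Z\mathbf h_n$, where $Z$ is normal with variance $1/(\mathbf h_n^\top\mathbf M_n\mathbf h_n)$ and independent of $\theta'$.

The variable $Z$ leaves the response at $\bar x_n$ unchanged and adds to its slope. Put

$$X_n=(\mathbf h_n^\top\mathbf M_n\mathbf h_n)^{1/2}\,\frac{|\partial_x\eta(\theta,\bar x_n)|}{|\Psi_\mu(\bar x_n,\mathbf f^\top(\bar x_n)\theta)|},$$

with $X_n=\infty$ if the denominator vanishes. Since $\partial_x\eta=\Psi_x+\Psi_\mu\dot{\mathbf f}^\top\theta$, we have $\Pr(X_n\le t)\le t$ for all $t>0$. By Fatou's lemma, $\Pr(X_n\to0)=0$.

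Suppose that $\theta$ is regular and the series converges. Then $R_n=\sum_{k\le n}(x_k-x^*)^2=o(\sqrt n)$, by the Cauchy–Schwarz inequality applied to its tail. Also $\mathbf h_n^\top\mathbf M_n\mathbf h_n\le C+R_n$ and $(\bar x_n-x^*)^2\le R_n/n$. Thus $X_n^2=O((1+R_n)R_n/n)\to0$, an event of probability zero. □

*Local notation.* For the rule (1.3) put $\Lambda(x,\mu,v)=\Psi(x,\mu)+\alpha v$. For (1.4) put $\Lambda(x,\mu,v)=E\Psi(x,\mu+\sqrt v\,Z)$, with $Z$ standard normal. In both cases $\Lambda$ is a polynomial in $(\mu,v)$. To a state $(\hat\theta,\mathbf P)$ attach the index

$$I(x)=\Lambda\big(x,\mathbf f^\top(x)\hat\theta,\mathbf f^\top(x)\mathbf P\mathbf f(x)\big).$$

Fix a regular $\theta^\circ$. At the state $(\theta^\circ,\mathbf 0)$, the divided difference $I[x^*,x^*,x]$ is negative for every $x\in\mathscr X$. By continuity and compactness there are $r_0,\tau_0,\kappa>0$ and an interval $\mathscr J$ around $x^*$, interior to $\mathscr X$, with the following properties. If $\|\hat\theta-\theta^\circ\|\le2r_0$ and $\operatorname{trace}\mathbf P\le\tau_0$, then $I$ has a unique maximizer, which lies in $\mathscr J$. Moreover $|\Lambda_\mu|\ge\kappa$ along $\mathscr J$, and

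$$I(x)\le I(x')+I'(x')(x-x')-\kappa(x-x')^2,\qquad x'\in\mathscr J,\ x\in\mathscr X.\tag{6.4}$$

Call a state *good* if $\|\hat\theta-\theta^\circ\|\le r_0$ and $\operatorname{trace}\mathbf P\le\tau$. Here $\tau\le\min(\tau_0,1)$ will be chosen small, and no constant below depends on it.

At a good state, let $\xi$ maximize $I$. Evaluate $\mathbf f$ and $\dot{\mathbf f}$ at $\xi$, and put

$$\mu=\mathbf f^\top\hat\theta,\quad\dot\mu=\dot{\mathbf f}^\top\hat\theta,\quad v=\mathbf f^\top\mathbf P\mathbf f,\quad w=\dot{\mathbf f}^\top\mathbf P\mathbf f,\quad a=\dot{\mathbf f}^\top\mathbf P\dot{\mathbf f}.$$

Then $I'(\xi)=\Phi(\xi,\mu,\dot\mu,v,w)=0$, where $\Phi=\Lambda_x+\Lambda_\mu\dot\mu+2\Lambda_vw$. Note that $\Phi_{\dot\mu}=\Lambda_\mu$. Define

$$\chi=\Phi_\mu/\Lambda_\mu,\qquad\omega=w+\chi v=(\dot{\mathbf f}+\chi\mathbf f)^\top\mathbf P\mathbf f.$$

To first order, an observation at $\xi$ moves the maximizer in proportion to $\omega$. We use the abbreviations

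$$s=\sqrt{\tau v},\quad r=|w|+v,\quad\nu=|\omega|+v^2,\quad\rho=s|\omega|+v^2,\quad h=a^2+v.$$

The definitions and the Cauchy–Schwarz inequality give

$$\begin{gathered}a+v+s\le C\tau,\qquad\|\mathbf P\mathbf f\|\le s,\qquad\nu\le Cr,\qquad r\le C\min(s,|\omega|+v),\\ r^2+s\nu\le C\rho,\qquad\rho\le C\nu,\qquad|\omega|\le C(\sqrt{av}+v).\end{gathered}\tag{6.5}$$

LEMMA 3. *Assume* A1, A2 *and* A4. *For $\tau$ small, the input $x$ chosen at a good state satisfies $|x-\xi|\le C\nu$.*

PROOF. For (1.3), $x=\xi$. For (1.4), restart the clock and let $\xi+t_j$, $j\ge0$, be the optimal plan. Let $I_j$ be the index after $j$ observations; it is the posterior mean of the worth. Put

$$\boldsymbol\delta_j=\hat\theta^j-\hat\theta,\qquad D_j=I_j'(\xi),\qquad\Sigma_j=\sum_{i<j}t_i^2.$$

Let $m\ge8$ be at least the degree of $\Psi$ in $\mu$. Then

$$I_j(\xi+t_j)-I_j(\xi)\le D_jt_j-\kappa t_j^2+C\|\boldsymbol\delta_j\|^m.$$

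This follows from (6.4) when $\|\boldsymbol\delta_j\|\le r_0$, and from polynomial growth otherwise. The plan is at least as good as keeping $\xi$ for ever. Hence

$$\|t\|_\gamma^2\le C\sum_j\gamma_j\big(ED_j^2+E\|\boldsymbol\delta_j\|^m\big).\tag{6.6}$$

We shall use the following remark. If $X,A,B\ge0$, $X$ is bounded and $X\le A+B$, then $X^l\le C(A^l+B)$ for each $l\ge1$.

By (A.3), $\operatorname{trace}(\mathbf P-\mathbf P_j)\le2js^2+C\tau^2\Sigma_j$, and this trace is at most 1. So (A.4) gives

$$E\|\boldsymbol\delta_j\|^m\le C\,E[\operatorname{trace}(\mathbf P-\mathbf P_j)]^4\le Cj^4v^4+C\tau^2E\Sigma_j.$$

Next put

$$Y_j=|\mathbf f^\top\boldsymbol\delta_j|+|\dot{\mathbf f}^\top\boldsymbol\delta_j|,\qquad T_j=\mathbf f^\top(\mathbf P-\mathbf P_j)\mathbf f+\dot{\mathbf f}^\top(\mathbf P-\mathbf P_j)\dot{\mathbf f}.$$

Expanding $\Phi$, which is a polynomial in its last four arguments, we get

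$$|D_j|\le C\big(|(\dot{\mathbf f}+\chi\mathbf f)^\top\boldsymbol\delta_j|+T_j+Y_j^2+Y_j^m\big).$$

By (A.3) and (A.4), the first term in parentheses has second moment at most $2j\omega^2+C\tau^2E\Sigma_j$. The variable $T_j$ is bounded and at most $2jr^2+C\tau^2\Sigma_j$. Also $E(Y_j^4+Y_j^{2m})\le C\,ET_j^2$. Since $r^2\le C\nu$,

$$ED_j^2\le Cj^2\nu^2+C\tau^2E\Sigma_j.$$

Finally, $\sum_j\gamma_jE\Sigma_j\le\Gamma\|t\|_\gamma^2$. Thus (6.6) becomes $\|t\|_\gamma^2\le C\nu^2+C\tau^2\|t\|_\gamma^2$. The norm is finite because $\mathscr X$ is compact, and it is at least $|t_0|$. □

In the next lemma, $e$ is the next innovation and a superscript $+$ refers to the next state. A term $O(A)$ does not depend on $e$ and is bounded by $CA$. A term $O_e(A)$ is bounded by $CA(1+|e|)^C$.

LEMMA 4. *Assume* A1, A2 *and* A4. *If $\tau$ is small and two consecutive states are good, then*

$$\xi^+-\xi=O(\nu)e+O_e(\rho),\tag{6.7}$$

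$$v^+=v\,[1-v+O(\tau)e]+O_e\big(\tau v^2+(a+s)\omega^2\big),\tag{6.8}$$

$$\omega^+=\omega\,(1-v+\sigma e)+O_e\big(\sqrt\tau\,h|\omega|+v^2\big).\tag{6.9}$$

*Here $\sigma=ga+O(\tau a+s)$, where $g=-\Lambda_\mu/I''(\xi)$ satisfies $c\le|g|\le C$.*

PROOF. We use (6.5) throughout. The next state is $(\hat\theta+\boldsymbol\pi e,\ \mathbf P-\boldsymbol\pi\boldsymbol\pi^\top)$, with $\boldsymbol\pi=\mathbf P\mathbf f(x)/\sqrt{1+\tilde v}$. By Lemma 3, $\mathbf f(x)=\mathbf f+O(\nu)$. Since $s\nu\le C\tau v$,

$$\begin{gathered}\tilde v=v+O(\tau v),\qquad\mathbf f^\top\boldsymbol\pi=v+O(\tau v),\qquad\dot{\mathbf f}^\top\boldsymbol\pi=O(r),\qquad\boldsymbol\pi=O(s),\\ \tilde\omega:=(\dot{\mathbf f}+\chi\mathbf f)^\top\boldsymbol\pi=\omega+O(\tau\nu).\end{gathered}\tag{6.10}$$

(i) *The maximizer.* Expanding $\Phi$ at fixed $\xi$ gives $(I^+)'(\xi)=\Lambda_\mu\tilde\omega e+O_e(r^2)$. By (6.4), $(I^+)''\le-2\kappa$ on $\mathscr J$, so $\Delta=\xi^+-\xi=O_e(\nu)$. Between $\xi$ and $\xi^+$ we have $(I^+)''=I''(\xi)+O_e(s)$. Therefore

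$$\Delta=g\tilde\omega e+O_e(\rho),\tag{6.11}$$

which implies (6.7).

(ii) *The variance.* The polynomial $V(x)=\mathbf f^\top(x)\mathbf P^+\mathbf f(x)$ has degree at most four, and $v^+=V(\xi^+)$, $w^+=V'(\xi^+)/2$. At $\xi$,

$$V=v-(\mathbf f^\top\boldsymbol\pi)^2,\qquad V'/2=w-(\mathbf f^\top\boldsymbol\pi)(\dot{\mathbf f}^\top\boldsymbol\pi),\qquad V''/2=a+O(s),$$

while $V'''=O(\sqrt{\tau a})$ and $V''''=O(\tau)$. Taylor's formula and (6.11) give

$$v^+=v-(\mathbf f^\top\boldsymbol\pi)^2+O(r\nu)e+O_e\big(r\rho+(a+s)\nu^2\big),\tag{6.12}$$

$$w^+=w-(\mathbf f^\top\boldsymbol\pi)(\dot{\mathbf f}^\top\boldsymbol\pi)+[a+O(s)]g\tilde\omega e+O_e\big((a+s)\rho+\sqrt{\tau a}\,\nu^2+\nu^3\big).\tag{6.13}$$

Since $r\nu\le C\tau v$ and $r\rho\le C(s\omega^2+\tau v^2)$, (6.12) implies (6.8).

(iii) *The quantity $\omega$.* By (6.10)–(6.13), each of $\xi,\mu,\dot\mu,v,w$ changes by $O(r)e+O_e(\rho)$. The same is true of $\chi$, because $\Lambda_\mu$ stays away from zero. Also $v^+-v=O_e(\rho)$. Hence

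$$(\chi^+-\chi)v^+=O(rv)e+O_e(s\rho).\tag{6.14}$$

Put $R=\sqrt\tau\,h|\omega|+v^2$. We have $(a+s)s\le C\sqrt\tau\,h$ and $\sqrt{\tau a}\,|\omega|\le C\sqrt\tau\,h$. So the $O_e$ terms in (6.12)–(6.14) are all $O_e(R)$. Adding (6.13), $\chi$ times (6.12), and (6.14), we obtain

$$\omega^+=\omega-(\mathbf f^\top\boldsymbol\pi)\tilde\omega+\big\{[a+O(s)]g\tilde\omega+O(r^2)\big\}e+O_e(R).$$

By (6.10), $(\mathbf f^\top\boldsymbol\pi)\tilde\omega=v\omega+O(R)$, and the term in braces equals $\omega[ga+O(\tau a+s)]+O(v^2)$. This is (6.9). □

PROOF OF THEOREM 3.1. Part (i) constructs a supermartingale, part (ii) excludes $\mathbf P_\infty=\mathbf 0$, and part (iii) deduces that the inputs stay away from $x^*$.

(i) Put $W=|\omega|^{19/20}+v^{4/5}$ at good states and $W=0$ elsewhere. Start from a good state, and let $G$ be the event that the next state is good. Off $G$, set the remainders in Lemma 4 equal to zero, so that (A.6) applies to the right-hand sides of (6.8) and (6.9).

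Subadditivity of $|\cdot|^{19/20}$, together with $\sigma^2\ge ca^2-C\tau v$, gives

$$E\{|\omega^+|^{19/20}\mathbf 1_G\}\le|\omega|^{19/20}\big(1-\tfrac{19}{20}v-ca^2+C\sqrt\tau\,h\big)+Cv^{19/10}.$$

Since $\omega^2/v\le C\tau$, we similarly get

$$E\{(v^+)^{4/5}\mathbf 1_G\}\le v^{4/5}\big(1-\tfrac45v+C\tau v\big)+C(a+s)\omega^2v^{-1/5}.$$

The last term of each inequality is absorbed by the decrease in the other. Indeed, $v^{19/10}=v^{1/10}\cdot v\cdot v^{4/5}$. Moreover $a+s\le Ch^{1/2}$ and $|\omega|\le Cv^{1/2}h^{1/4}$, so

$$(a+s)\omega^2v^{-1/5}\le Ch^{21/20}|\omega|\le C\tau^{1/20}\,h\,|\omega|^{19/20}.$$

We now fix $\tau$ so small that

$$EW^+\le(1-0.78v)W\le(1+\tilde v)^{-0.76}W.$$

Recall that $\det\mathbf M_{k+1}=(1+\tilde v_k)\det\mathbf M_k$. For every $K$, the sequence

$$W_k(\det\mathbf M_k)^{0.76}\,\mathbf 1\{\text{the states }K,\dots,k\text{ are good}\},\qquad k\ge K,$$

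is therefore a nonnegative supermartingale, and is almost surely bounded. The model has an intercept, so $\det\mathbf M_k\ge ck$. Hence, almost surely on the event that all late states are good,

$$\omega_k=O(k^{-0.8}),\qquad v_k=O(k^{-0.95}),\qquad\nu_k=O(k^{-0.8}),\qquad\rho_k=O(k^{-1.275}).$$

The constants here may depend on the path.

(ii) Consider the event $\{\mathbf P_\infty=\mathbf 0,\ \|\theta-\theta^\circ\|<r_0\}$. On it, almost surely, $\hat\theta^k\to\theta$, all late states are good and $\xi_k\to x^*(\theta)$.

By (6.7), the series $\sum k^{0.27}(\xi_{k+1}-\xi_k)$ converges. Indeed, its martingale part has conditional variances $O(k^{-1.06})$. Its remainder is absolutely summable, since $|e_k|=O(\log k)$. Abel summation gives $\xi_k-x^*=o(k^{-0.27})$.

With Lemma 3 this yields $\sum(x_k-x^*)^4<\infty$. By Lemma 2 the event has probability zero. Countably many such balls cover the regular values. Hence $\mathbf P_\infty\ne\mathbf 0$ almost surely when $\theta$ is regular. In view of the law of $\theta$ given $\mathscr F_\infty$, this proves the first two parts of (1.5).

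(iii) Suppose that $\mathbf P_\infty\ne\mathbf 0$. By (A.2), every cluster point of $\{x_k\}$ belongs to $\mathscr Z=\{x:\mathbf P_\infty\mathbf f(x)=\mathbf 0\}$. This set is $\mathscr F_\infty$-measurable and has at most two points.

Let $x\in\mathscr Z$ with $\mathbf P_\infty\dot{\mathbf f}(x)\ne\mathbf 0$. Given $\mathscr F_\infty$, the response at $x$ is constant and its slope has a nondegenerate normal law. The event $\{\Psi_\mu\ne0,\ \Psi_x+\Psi_\mu\dot{\mathbf f}^\top(x)\theta=0\}$ thus has conditional probability zero.

Consequently, if $\theta$ is regular and $x^*$ is a cluster point, then almost surely $\mathbf P_\infty\mathbf f(x^*)=\mathbf P_\infty\dot{\mathbf f}(x^*)=\mathbf 0$. Take $\mathbf h\ne\mathbf 0$ in the range of $\mathbf P_\infty$. The polynomial $\mathbf h^\top\mathbf f(x)$ then has a double zero at $x^*$. This is impossible for a straight line. In the quadratic model, (A.2) gives $\sum(x_k-x^*)^4<\infty$, which Lemma 2 excludes.

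So $x^*$ is almost surely not a cluster point. The last part of (1.5) follows from the compactness of $\mathscr X$ and the uniqueness of $x^*$. □

## APPENDIX

CONSEQUENCES OF A1. For every strategy, the normal updating formulas read

$$\hat\theta^{k+1}=\hat\theta^k+\boldsymbol\pi_ke_{k+1},\qquad\mathbf P_{k+1}=\mathbf P_k-\boldsymbol\pi_k\boldsymbol\pi_k^\top,\qquad\boldsymbol\pi_k=\frac{\mathbf P_k\mathbf f(\mathbf x_{k+1})}{\sqrt{1+\tilde v_k}},\tag{A.1}$$

where $e_{k+1}$ is standard normal and independent of $\mathscr F_k$.

The martingale $\hat\theta^k$ converges to some $\hat\theta^\infty$, and $\mathbf P_k$ decreases to some $\mathbf P_\infty$. Passing to the limit in conditional characteristic functions shows that $\theta\sim\mathscr N(\hat\theta^\infty,\mathbf P_\infty)$ given $\mathscr F_\infty$. From $\mathbf P_\infty\le\mathbf P_k$ we get $\mathbf P_\infty\mathbf M_k\mathbf P_\infty\le\mathbf P_\infty$, and so

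$$\sum_k[\mathbf h^\top\mathbf f(\mathbf x_k)]^2<\infty\quad\text{for every }\mathbf h\text{ in the range of }\mathbf P_\infty.\tag{A.2}$$

For positive semidefinite $\mathbf B$ one has $\mathbf I-(\mathbf I+\mathbf B)^{-1}\le\mathbf B$. Thus, for any vector $\mathbf g$,

$$\mathbf g^\top(\mathbf P_0-\mathbf P_j)\mathbf g\le\sum_{i=1}^j[\mathbf g^\top\mathbf P_0\mathbf f(\mathbf x_i)]^2.\tag{A.3}$$

By (A.1), $\mathbf g^\top(\hat\theta^j-\hat\theta^0)$ can be represented as a Brownian integral with quadratic variation $\mathbf g^\top(\mathbf P_0-\mathbf P_j)\mathbf g$. The Burkholder–Davis–Gundy inequality gives, for $m\ge2$ and with $C_2=1$,

$$E|\mathbf g^\top(\hat\theta^j-\hat\theta^0)|^m\le C_m\,E[\mathbf g^\top(\mathbf P_0-\mathbf P_j)\mathbf g]^{m/2}.\tag{A.4}$$

Since LS is an orthogonal projection, every error sequence satisfies

$$(\hat\theta^j-\theta)^\top\mathbf M_j(\hat\theta^j-\theta)\le(\hat\theta^0-\theta)^\top\mathbf M_0(\hat\theta^0-\theta)+\sum_{i=1}^j\varepsilon_i^2.\tag{A.5}$$

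AN ELEMENTARY INEQUALITY. Let $0<\delta<1$. There are $c,C>0$ such that $|1+t|^\delta\le1+\delta t-ct^2+C|t|^3$ for all real $t$. Near zero this is Taylor's formula, and elsewhere it holds for $C$ large.

Let $e$ be standard normal, and let $|X|\le\zeta(1+|e|)^m$ for a fixed $m$. Take $t=-v+\sigma e+X$. If $v\ge0$, $|\sigma|$ and $\zeta$ are small enough, then, with new constants,

$$E|1-v+\sigma e+X|^\delta\le1-\delta v-c\sigma^2+C(\zeta+v^2).\tag{A.6}$$
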